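\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{mythm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}
\title{On a Counting Proof of the Large Deviation Property of Recurrence Times - with a Note on the Sliding Window Lempel-Ziv Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $R_n$ be the recurrence time of the first $n$ symbols of a stationary finite-alphabet source with entropy rate $H$. Jain and Bansal proved that if the source is exponentially $\phi$-mixing and has exponential rates for entropy, then $\frac1n\log R_n$ deviates from $H$ by more than a fixed amount only with exponentially small probability. We prove this theorem from the definitions by two short counting arguments. No approximation of the law of $R_n$ is needed, and overlapping returns require no separate treatment. A further argument shows that $\phi$-mixing alone, at any rate, gives the same conclusion.

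We also give a short proof of their bound for the Sliding Window Lempel-Ziv (SWLZ) algorithm. For an irrational rotation coded by a fixed number of arcs, the limiting compression ratio with a window of size $n_w$ is $O(\frac{\log n_w}{n_w})$.
\end{abstract}

\section{Introduction}
\subsection{Recurrence Times and Their Deviations}
The work of Wyner and Ziv~\cite{WZ89} and of Ornstein and Weiss~\cite{OW} shows that $\frac1n\log R_n\to H$ almost surely for a stationary ergodic source over a finite alphabet. Jain and Bansal~\cite[Theorem 10]{JB} proved that the deviation probabilities decay exponentially when the source is exponentially $\phi$-mixing and has exponential rates for entropy. They call this bound the \emph{large deviation property} (LDP). Their proof starts from Kim's exponential approximation~\cite{Kim} of the law of $R_n$ given the initial word. It then uses three further estimates, which control the error of the approximation, its scale parameter, and the probability of words with a short return.

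Later, Coutinho, Rousseau and Saussol~\cite{CRS} obtained analogous bounds for returns to balls. For conformal repellers they estimate short and long returns separately. Cuneo and Raqu\'epas~\cite{CR} identified the full rate function for shift spaces. They work under decoupling assumptions in place of $\phi$-mixing, with estimates that pass through waiting times.

In this paper, we prove the theorem of Jain and Bansal from two elementary inequalities. The first, for the upper tail, is a form of Kac's lemma~\cite{Kac}. That Kac's lemma suffices for this tail is noted in \cite[Remark 6]{JB}, and it is used in this way in~\cite{CRS}. The simplification lies in the lower tail. We borrow from Kontoyiannis~\cite{Kon} the observation that, once the past is fixed, each value of $R_n$ is compatible with at most one word; see also D\k{e}bowski~\cite[Lemma 2]{Deb}. Those authors use it to bound $R_n$ in terms of a conditional probability of the initial word. The step added here is to apply the mixing inequality once, to the whole list of candidate words with their first few symbols removed. Conditional probabilities of individual words never have to be estimated.

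In Section~\ref{s:mot}, we explain the idea. In Section~\ref{s:stat}, we prove the two inequalities. In Section~\ref{s:main}, we state the main theorem, and in Section~\ref{s:proof} we deduce it by choosing parameters. The appendix proves an extension to all $\phi$-mixing sources, which the proof of the main theorem does not use.

\subsection{SWLZ Algorithm and Irrational Rotations}
The SWLZ algorithm was shown to be asymptotically optimal by Wyner and Ziv~\cite{WZ94}. For codings of irrational rotations by arcs, Jain and Bansal~\cite[Theorem 6]{JB} give the compression ratio $O(n_w^{-a}\log n_w)$, where $a<1$ tends to $1$ as the window size $n_w$ grows. They rely on the recurrence estimates of Kim and Park~\cite{KP}. Rates for sequences with polynomially many distinct substrings are given by Wu~\cite[Corollary 5.3]{Wu}.

In Section~\ref{s:swlz}, we obtain $a=1$ for these codings from the classical fact that a rotation is nearly periodic. That section is independent of the others. The two fixed-shift variants of the algorithm studied in~\cite{JB} are not treated. In Section~\ref{s:conc}, we conclude.

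\section{Motivation}\label{s:mot}
Consider fair coin tosses. For every $j\ge1$, the block $X_1^n$ agrees with the block $j$ places earlier with probability $2^{-n}$. This holds even when the blocks overlap, because the past and the distance $j$ specify exactly one word that $X_1^n$ must equal. Hence $R_n\le t$ has probability at most $t2^{-n}$.

For a $\phi$-mixing source, estimating each distance separately incurs an additive mixing error for each $j\le t$. Since $t$ is exponentially large, the sum of these errors can exceed $1$ even under exponential mixing. We therefore collect the candidate words first and use mixing afterwards, so that the error is paid only once.

\section{Two Bounds on Recurrence Times}\label{s:stat}
Let $X=\{X_i\}_{i\in\mathbb Z}$ be a stationary process over a finite alphabet $\cA$, with law $\mu$ and entropy rate $H$. Logarithms are to base $2$. Write $X_i^j$ for $X_i\cdots X_j$, and $\mu(w)=\mu(X_1^n=w)$ for $w\in\cA^n$. The recurrence time is
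$$R_n=\min\{j\ge1: X_1^n=X_{1-j}^{n-j}\},$$
with $\min\emptyset=\infty$. Overlapping returns are allowed.

A \emph{past event} is an event of positive probability determined by $\{X_i\}_{i\le0}$. For $l\ge1$, put
$$\phi(l)=\sup_{P,B}|\mu(B\mid P)-\mu(B)|,$$
where $P$ is a past event and $B$ is determined by $\{X_i\}_{i\ge l}$. The process is \emph{$\phi$-mixing} if $\phi(l)\to0$. It is \emph{exponentially $\phi$-mixing} if $\phi(l)\le Ce^{-\Gamma l}$ for some $C,\Gamma>0$. Only this forward direction of mixing is used.

For $\delta>0$, call $w\in\cA^n$ \emph{$\delta$-typical} if
$$2^{-n(H+\delta)}\le\mu(w)\le2^{-n(H-\delta)}.$$
There are at most $2^{n(H+\delta)}$ such words. Let $r(\delta,n)$ be the probability that $X_1^n$ is not $\delta$-typical. The process has \emph{exponential rates for entropy} if for every $\delta>0$ there is $\kappa(\delta)>0$ such that $r(\delta,n)\le e^{-\kappa(\delta)n}$ for all large $n$.

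The next two lemmas need only stationarity.

\begin{lem}\label{L1}
For $t\ge1$ and $\delta>0$,
$$\mu(R_n>t)\le t^{-1}2^{n(H+\delta)}+r(\delta,n).$$
\end{lem}
\textit{Proof of Lemma~\ref{L1}:}
Fix $w\in\cA^n$. Let $E_i$ be the event that a copy of $w$ starts at position $i$, and no copy starts at any of the $\lfloor t\rfloor$ preceding positions. The events $E_1,\dots,E_{\lfloor t\rfloor+1}$ are disjoint and equally likely. Hence
$$\mu(X_1^n=w,\ R_n>t)=\mu(E_1)\le 1/t.$$
Sum over the $\delta$-typical words and add $r(\delta,n)$ for the rest. \eop

\begin{lem}\label{L2}
For $t\ge1$, $\delta>0$ and integers $1\le k\le n$,
$$\mu(R_n\le t)\le t\,2^{-k(H-\delta)}+r(\delta,k)+\phi(n-k+1).$$
\end{lem}
\textit{Proof of Lemma~\ref{L2}:}
Let $m=\lfloor t\rfloor$ and condition on a past event $\{X_{1-m}^0=u\}$. If $R_n=j\le m$, then $X_i=X_{i-j}$ for $i=1,\dots,n$. So $X_1^n$ is the periodic continuation of the last $j$ symbols of $u$. Thus $R_n\le t$ forces $X_1^n$ into a list $W(u)$ of at most $t$ words, which depends only on $u$.

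Now take any fixed list $W\subset\cA^n$ and any past event $P$. Let $V$ be the set of length-$k$ suffixes of the words in $W$. Then
\begin{align}
\mu(X_1^n\in W\mid P)&\le\mu(X_{n-k+1}^n\in V\mid P)\notag\\
&\le\mu(X_1^k\in V)+\phi(n-k+1)\notag\\
&\le|W|\,2^{-k(H-\delta)}+r(\delta,k)\notag\\
&\qquad+\phi(n-k+1).\label{list}
\end{align}
The second step uses the definition of $\phi$ and stationarity. The third splits $V$ into $\delta$-typical words and the rest. Apply (\ref{list}) to $W(u)$ and average over $u$. \eop

\section{Main Theorems on the LDP}\label{s:main}
The following is Theorem 10 of~\cite{JB}.

\begin{mythm}\label{T1}
\textit{(Jain and Bansal)}
Let $X$ be a stationary finite-alphabet process that is exponentially $\phi$-mixing and has exponential rates for entropy. For every $\epsilon>0$ there are $f(\epsilon),g(\epsilon)>0$ such that, for all large $n$,
\begin{align}
\mu\Big(\frac{\log R_n}{n}>H+\epsilon\Big)&\le e^{-f(\epsilon)n},\label{up}\\
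\mu\Big(\frac{\log R_n}{n}<H-\epsilon\Big)&\le e^{-g(\epsilon)n}.\label{low}
\end{align}
Consequently, with $I(\epsilon)=\min\{f(\epsilon),g(\epsilon)\}$, for all large $n$,
$$\mu\Big(\Big|\frac{\log R_n}{n}-H\Big|>\epsilon\Big)\le2e^{-I(\epsilon)n}.$$
\end{mythm}

Both the rate of mixing and the hypothesis on entropy can be dropped, at the cost of the additional argument in the appendix.

\begin{mythm}\label{T2}
The conclusions of Theorem~\ref{T1} hold for every stationary $\phi$-mixing process over a finite alphabet.
\end{mythm}

\begin{Rem}
The one-sided bounds appear separately as Theorems 8 and 9 of~\cite{JB}. Theorem 9 is stated there for exponentially $\phi$-mixing processes with no hypothesis on entropy, although its proof uses exponential rates for entropy. Since $\psi$-mixing implies $\phi$-mixing, Theorem~\ref{T2} contains both one-sided theorems as they are stated.
\end{Rem}

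\section{Proof of the LDP}\label{s:proof}
\textit{Proof of Theorem~\ref{T1}:}
Put $\delta=\epsilon/3$. Lemma~\ref{L1} with $t=2^{n(H+\epsilon)}$ bounds the left side of (\ref{up}), for large $n$, by
$$2^{-2n\delta}+e^{-\kappa(\delta)n}.$$
So any positive $f(\epsilon)<\min\{2\delta\ln2,\kappa(\delta)\}$ works.

If $\epsilon\ge H$, the event in (\ref{low}) is empty because $R_n\ge1$. Otherwise, apply Lemma~\ref{L2} with
$$t=2^{n(H-\epsilon)},\quad k=\lceil\rho n\rceil,\quad \rho=\frac{H-2\delta}{H-\delta}\in(0,1).$$
Here $k(H-\delta)\ge n(H-2\delta)$ and $n-k+1>(1-\rho)n$. Thus, for large $n$, the left side of (\ref{low}) is at most
$$2^{-n\delta}+e^{-\kappa(\delta)\rho n}+Ce^{-\Gamma(1-\rho)n}.$$
So any positive $g(\epsilon)<\min\{\delta\ln2,\ \rho\kappa(\delta),\ (1-\rho)\Gamma\}$ works. Adding (\ref{up}) and (\ref{low}) gives the last assertion. \eop

\section{Compression Ratio for Irrational Rotations}\label{s:swlz}
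Partition the circle $\mathbb R/\mathbb Z$ into $K\ge2$ arcs. For an irrational $\theta$ and a point $z$, let $x_i$ be the label of the arc containing $z+i\theta$. Put $\beta=\lceil\log K\rceil$.

With window size $n_w\ge2$, the SWLZ algorithm~\cite{WZ94,JB} encodes $x_1^N$ as follows.
\begin{enumerate}
\item \emph{Initialization:} The first $n_w$ symbols are sent with $\beta$ bits each.
\item \emph{Matching:} The next phrase is the longest prefix of the remaining input that has a copy starting between $1$ and $n_w$ places earlier. The copy may overlap the phrase. If there is no match, the phrase is one symbol.
\item \emph{Coding:} A phrase of length $L$ costs at most
$$1+\beta+\lceil\log n_w\rceil+\gamma\log(L+1)$$
bits, where $\gamma$ is a constant of the code used for lengths.
\end{enumerate}
Steps 2 and 3 are repeated to the end of the input. Let $R_{SWLZ}$ be the total number of bits divided by $N$.

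\begin{mythm}\label{T3}
For every irrational $\theta$, every $z$ and every partition into $K$ arcs,
$$\limsup_{N\to\infty}R_{SWLZ}\le\frac{4K\big(2+\beta+(1+\gamma)\log n_w\big)+2\gamma}{n_w}.$$
\end{mythm}
\textit{Proof of Theorem~\ref{T3}:}
By Dirichlet's approximation theorem, there is an integer $1\le q\le n_w$ such that $q\theta$ is within $1/n_w$ of an integer. Call $i\in(n_w,N]$ a \emph{break} if $x_i\ne x_{i-q}$, and let $D(N)$ count the breaks. At a break, $z+i\theta$ is within $1/n_w$ of one of the $K$ endpoints. Every orbit of an irrational rotation is equidistributed, so
$$\limsup_{N\to\infty}D(N)/N\le2K/n_w.$$

Each phrase but the last, taken together with the next symbol, contains a break. Otherwise the distance $q$ would give a longer match. A position belongs to at most two of these extended phrases, so the number of phrases satisfies $c(N)\le2D(N)+1$.

Finally,
$$\log(L+1)\le\log n_w+\log\Big(1+\frac L{n_w}\Big)\le\log n_w+\frac{2L}{n_w},$$
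and the phrase lengths sum to at most $N$. Therefore
$$R_{SWLZ}\le\frac{\beta n_w}{N}+\frac{c(N)}{N}\big(2+\beta+(1+\gamma)\log n_w\big)+\frac{2\gamma}{n_w}.$$
Let $N\to\infty$. \eop

\section{Conclusion}\label{s:conc}
For stationary finite-alphabet sources with exponential $\phi$-mixing and exponential rates for entropy, the LDP of recurrence times follows from two counts. A given word has a recurrence time exceeding $t$ at no more than one of any $\lfloor t\rfloor+1$ consecutive positions. A given past allows at most $t$ words with recurrence time at most $t$. The extension to all $\phi$-mixing sources enlarges the class of processes with this property, as asked for in the conclusion of~\cite{JB}.

These results are upper bounds on deviation probabilities, and we do not claim that the exponents are optimal. It would be of interest to know how far $\phi$-mixing can be weakened.

\section*{Appendix}
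We prove Theorem~\ref{T2} through a version of exponential rates for entropy that is uniform in the past. The method of bounding an exponential moment on one long block and iterating is standard. For exponential convergence of bounded averages under $\phi$-mixing, see Schonmann~\cite{Sch} and Bryc and Smole\'nski~\cite{BS}. Marton and Shields~\cite{MS} derive exponential rates for entropy from the blowing-up property.

The only outside result used here is the Shannon-McMillan theorem~\cite{Shields}: for a stationary ergodic finite-alphabet process, $r(\eta,k)\to0$ as $k\to\infty$ for each $\eta>0$. It applies because a $\phi$-mixing process is mixing, hence ergodic.

For a past event $P$ and $w\in\cA^n$, write $\mu_P(w)=\mu(X_1^n=w\mid P)$. Probability and expectation given $P$ are denoted by $\mu_P$ and $\E_P$.

\begin{lem}\label{L3}
Let $X$ be $\phi$-mixing and let $\delta>0$. There is an integer $b$ such that, for every past event $P$ and every $n=qb$ with $q$ a positive integer,
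$$\mu_P\Big(\Big|-\frac1n\log\mu_P(X_1^n)-H\Big|>\delta\Big)\le2^{1-q\delta/2}.$$
\end{lem}
\textit{Proof of Lemma~\ref{L3}:}
For $b\ge2$, put $Z=-\frac1b\log\mu_P(X_1^b)\ge0$. Let $\eta=\delta/8$, $k=b-\lfloor\sqrt b\rfloor$ and
$$e_b=r(\eta,k)+\phi(b-k+1).$$
Then $e_b\to0$ as $b\to\infty$.

At most $2^{b(H-2\eta)}$ words have $Z<H-2\eta$. So (\ref{list}) gives
$$\mu_P(Z<H-2\eta)\le2^{b(H-2\eta)-k(H-\eta)}+e_b.$$
At most $|\cA|^{b-k}2^{k(H+\eta)}$ words of length $b$ have an $\eta$-typical suffix of length $k$. By the definition of $\phi$, they carry $\mu_P$-probability at least $1-e_b$. So
$$\mu_P(Z>H+2\eta)\le|\cA|^{b-k}2^{k(H+\eta)-b(H+2\eta)}+e_b.$$
Both bounds are independent of $P$ and tend to $0$.

Next, $\E_P2^{bZ}$ is the number of words of positive $\mu_P$-probability, which is at most $|\cA|^b$. Jensen's inequality gives $\E_P2^{2Z}\le|\cA|^2$. Also $2^{H-Z}\le2^H\le|\cA|$. Thus both variables $2^{\pm(Z-H)}$ have second moment at most $|\cA|^2$. By the Cauchy-Schwarz inequality,
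$$\E_P2^{\pm(Z-H)}\le2^{2\eta}+|\cA|\,\mu_P(|Z-H|>2\eta)^{1/2}.$$
We can therefore fix $b$ so that
\begin{equation}\label{mom}
\E_P2^{\pm(Z-H)}\le2^{\delta/2}\quad\text{for every past event }P.
\end{equation}

Cut $X_1^n$ into $q$ blocks of length $b$. Let $2^{-bZ_i}$ be the conditional probability of the $i$th block given $P$ and the preceding blocks. By the chain rule,
$$Z_1+\dots+Z_q=-\frac qn\log\mu_P(X_1^n).$$
After a shift, $P$ together with the values of the first $i-1$ blocks is again a past event. So (\ref{mom}) applies conditionally to each $Z_i$, and successive conditioning yields
$$\E_P2^{\pm\sum_i(Z_i-H)}\le2^{q\delta/2}.$$
Markov's inequality at level $2^{q\delta}$, for each sign, finishes the proof. \eop

\textit{Proof of Theorem~\ref{T2}:}
Put $\delta=\epsilon/3$, take $b$ from Lemma~\ref{L3}, and first let $n=qb$. With $P$ the whole space, Lemma~\ref{L3} gives $r(\delta,n)\le2^{1-q\delta/2}$. By Lemma~\ref{L1},
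\begin{equation}\label{a1}
\mu(R_n>2^{n(H+2\delta)})\le2^{-n\delta}+2^{1-q\delta/2}.
\end{equation}

For the other tail let $t=2^{n(H-2\delta)}$. We may assume $t\ge1$, since otherwise $R_n\le t$ is impossible. Take $P=\{X_{1-m}^0=u\}$ and the list $W(u)$ from the proof of Lemma~\ref{L2}. The words of $W(u)$ with $\mu_P(w)\le2^{-n(H-\delta)}$ have total $\mu_P$-probability at most $2^{-n\delta}$. By Lemma~\ref{L3}, the others have total at most $2^{1-q\delta/2}$. Averaging over $u$,
\begin{equation}\label{a2}
\mu(R_n\le2^{n(H-2\delta)})\le2^{-n\delta}+2^{1-q\delta/2}.
\end{equation}

For general $n$, let $n_-\le n\le n_+$ be the nearest multiples of $b$. Then $R_{n_-}\le R_n\le R_{n_+}$, and for large $n$,
\begin{align*}
n_+(H+2\delta)&\le n(H+\epsilon),\\
n_-(H-2\delta)&\ge n(H-\epsilon).
\end{align*}
Hence (\ref{a1}) at $n_+$ gives (\ref{up}), and (\ref{a2}) at $n_-$ gives (\ref{low}), with any positive exponents smaller than $(\delta\ln2)/(2b)$. \eop

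\end{document}
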